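\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Properties}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Correlated Service Times in Feedforward FIFO Networks --- a Heavy-Traffic Dichotomy for the Independence Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service times of a customer at different stations are often correlated, yet networks are usually evaluated as if every station were an isolated queue with Poisson input. Studies of tandem queues suggest that, in heavy traffic, this approximation errs on the safe side. We examine it for feedforward FIFO networks with Poisson arrivals, in which service requirements have finite moments, a common squared coefficient of variation $\sigma^2$, and a common correlation coefficient $r\in[0,1]$. Let $\R$ be the heavy-traffic limit of the ratio of the true mean sojourn time, over all customers, to its approximation. We prove a dichotomy. If $(1-2r)\sigma^2=1$, then $\R=1$ for every network. Otherwise, for every large $J$, there is a network with at most $J$ stations, unequal server speeds and routes of bounded length for which $\R\ge J^{\delta}$. The exponent $\delta>0$ and the bound on the routes depend only on $\sigma^2$ and $r$. For exponential service times, therefore, an arbitrarily weak positive correlation can multiply the mean delay by an arbitrarily large factor. Markovian routing excludes this: with exponential service times it gives $1-r\le\R\le1+r$, and $\R\le1$ if paths between stations are also unique.
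\end{abstract}

\section{Introduction}

\subsection{Motivations}

A long message is long on every link that it crosses, and a difficult patient tends to need more time at every stage of treatment. Kleinrock \cite{Kl} dealt with such dependence through his independence assumption: the length of a message is drawn afresh, from an exponential distribution, at each station. Every station of a first-in first-out (FIFO) network then has the queue-length distribution of an $M/M/1$ queue. The resulting delay formula became a standard tool of network design.

Much of the literature on correlated service times asks how large the error of this formula is, and what sign it has. Thapa and Zhao \cite{TZ} recently surveyed this literature and took up the question for one station, whose two servers are coupled through the Marshall--Olkin distribution. Their explicit solution converges to that of the $M/M/2$ queue as the dependence vanishes. Their numerical comparisons also show the relative impact of dependence becoming milder as the load grows.

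Together with the work on tandem queues reviewed below, this suggests two rules of thumb:
\begin{itemize}
\item \textbf{Weak correlation causes a small error.}
\item \textbf{In heavy traffic, it is safe to ignore positive correlation along a route.}
\end{itemize}
The purpose of this paper is to test these rules for networks of arbitrary size.

\subsection{Literature review}

Mitchell \textit{et al.} \cite{MPB} simulated two queues in tandem with bivariate exponential service times. With unlimited waiting space, they found that positive correlation improves performance at high utilization. Boxma \cite{Bo} solved the two-station model with identical service times. In that model, with finite variance, the second workload is of smaller order than the first in heavy traffic; see the account in Gromoll \textit{et al.} \cite{GTZ}.

Pinedo and Wolff \cite{PW} and Wolff \cite{Wo} showed that the comparison is reversed in light traffic. Burchard \textit{et al.} \cite{BLC} proved that, at a fixed load, the delay through $J$ stations with identical exponential service times is of order $J\log J$. This effect needs long routes. By Theorem~\ref{the:2} below, it disappears when the heavy-traffic limit is taken first.

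Kelly \cite{Ke76,Ke79} obtained the product form for FIFO networks with arbitrary routes and independent exponential service times. He also showed that networks of symmetric queues are insensitive to dependence. For dependence between the servers of one station, Bu \textit{et al.} \cite{BTZ} extended \cite{TZ} to any number of servers.

Heavy-traffic limits of multiclass feedforward networks are due to Peterson \cite{Pe}, and Majewski \cite{Ma} gave a pathwise treatment that covers stationary networks. Harrison and Williams \cite{HW} studied product-form solutions of the Brownian models. Without a product form, one usually relies on decomposition approximations such as that of Whitt \cite{Wh}.

The closest work in spirit is that of Harchol-Balter and Wolfe \cite{HBW}, who compared constant with exponential service times. They proved that the exponential network has the larger mean delay under Markovian routing, and gave a light-traffic counterexample with fixed routes. Rybko \textit{et al.} \cite{RSV} found collective oscillations in large closed networks with priorities. The networks constructed here have neither feedback nor priorities.

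\subsection{Main contributions in this paper}

We consider feedforward FIFO networks with Poisson arrivals. The service requirements of a customer have mean one, variance $\sigma^2$, pairwise correlation $r\in[0,1]$ and finite moments. Let $\R$ be the heavy-traffic limit of the true mean sojourn time divided by the value obtained by treating each station as an $M/G/1$ queue.

The main result (Theorem~\ref{the:3}) identifies all pairs $(\sigma^2,r)$ for which this ratio is bounded over networks:
\[
\sup_{\text{networks}}\R=\begin{cases}1,&\text{if }(1-2r)\sigma^2=1,\\ \infty,&\text{otherwise.}\end{cases}
\]
In the first case $\R=1$ for every network. In the second case the worst ratio grows at least as a power of the number of stations, even when route lengths are bounded by a constant depending on $\sigma^2$ and $r$. The examples use servers of very different speeds.

For exponential marginals, our results are summarized in the following table.
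\begin{center}
\begin{tabular}{lll}
Routing & Heavy-traffic ratio & Reference\\ \hline
Markovian, with unique paths & $1-r\le\R\le1$ & Theorem~\ref{the:2}\\
Markovian & $1-r\le\R\le1+r$ & Theorem~\ref{the:2}\\
Arbitrary & $\R\ge(1-r)/2$; unbounded if $r>0$ & Corollary~\ref{cor:1}, Theorem~\ref{the:3}
\end{tabular}
\end{center}
Thus both rules of thumb hold in the first row, and both fail in the last.

The mechanism is as follows. In a product-form tandem, the mean queue at the second station does not depend on the load of the first. When $(1-2r)\sigma^2\ne1$ it does, and this influence acts in one direction only. One class of customers can then modulate the delay of another class without being affected in return. Many such modulations, added in phase, amplify the fluctuations of the Poisson input. A second group of stations passes the amplified fluctuations to the classes that carry most of the traffic. The two constructions borrow familiar ideas from physics: bunching by velocity modulation in a travelling-wave tube, and the almost lossless rotation of light by a sequence of polarizers.

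\subsection{Organization of the paper}

Section~\ref{sec:2} describes the service times and collects auxiliary results. Section~\ref{sec:3} defines the network and computes $\R$ from a Brownian model. Markovian routing is treated in Section~\ref{sec:4}, and the main theorem is proved in Section~\ref{sec:5}. Section~\ref{sec:6} lists some open questions.

\section{Multivariate dependent service times}\label{sec:2}

Each customer carries a vector $(S_1,\dots,S_J)$ of positive service requirements. We assume throughout that all moments are finite and that
\begin{equation}\label{eq:S}
E S_j=1,\qquad \mathrm{Var}\,S_j=\sigma^2,\qquad \mathrm{Cov}(S_j,S_l)=r\sigma^2\quad(j\ne l),
\end{equation}
where $\sigma^2\ge0$ and $0\le r\le1$. Put
\[
\alpha=1+r\sigma^2,\qquad \beta=(1-r)\sigma^2 .
\]
The condition $(1-2r)\sigma^2=1$ is the same as $\alpha=\beta$.

\begin{remark}[Shock model]\label{rem:MO}
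Let $T_0,T_1,\dots,T_J$ be independent exponential variables, where $T_0$ has rate $2r/(1+r)$ and the others have rate $(1-r)/(1+r)$. Then $S_j=\min\{T_0,T_j\}$ defines a Marshall--Olkin vector \cite{MO} with exponential marginals, which satisfies \eqref{eq:S} with $\sigma^2=1$. The case $r=1$ is that of messages which keep their lengths.
\end{remark}

\subsection{Auxiliary results}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $C$ and $c$ denote positive constants that may change from line to line. The following results are known.

\begin{property}\label{prop}\
\begin{description}
\item[(1)] (Sudakov--Fernique; \cite[Theorem 2.2.3]{AT}.) Suppose that two Gaussian vectors $\xi,\xi'$ have equal means and that $\mathrm{Var}(\xi_s-\xi_t)\le\mathrm{Var}(\xi'_s-\xi'_t)$ for all $s,t$. Then $E\max\xi\le E\max\xi'$. By monotone convergence, this extends to suprema of continuous processes on subsets of $\mathbb R^d$.
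\item[(2)] (\cite[Lemma 2.6]{KP}.) A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely attains its supremum at no more than one point.
\item[(3)] (Burkholder \cite{Bu}.) Martingale differences satisfy $\|\sum_i d_i\|_p\le C_p(\sum_i\|d_i\|_p^2)^{1/2}$ for $p\ge2$.
\item[(4)] (Kolmogorov; \cite[Theorem I.2.1]{RY}.) Let $x$ be a continuous process with $\|x(t)-x(s)\|_p\le K|t-s|^a$ on $[0,2]$, and let $0<a'<a-1/p$. Then the $a'$-H\"older constant of $x$ has $L^p$ norm at most $C_{a,a',p}K$.
\end{description}
\end{property}

Let $w(t)=(1+|t|)^{2/3}$. For a path $x$ on $\mathbb R$, define
\[
\|x\|_*=\sup_t\frac{|x(t)-x(0)|}{w(t)},\qquad
[x]_a=\sup_t\,(1+|t|)^{-3/5}\Big\{|x(t)-x(0)|+\sup_{0<|t-s|\le1}\frac{|x(t)-x(s)|}{|t-s|^{a}}\Big\}.
\]
Clearly $\|x\|_*\le[x]_a$. For a real path $x$ and $\theta>0$, the reflection map is
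\[
\Phi_\theta x(t)=\sup_{s\le t}\{x(t)-x(s)-\theta(t-s)\}.
\]

\begin{lemma}\label{lem:refl}
\textbf{(1)} Let $\|x\|_*,\|y\|_*\le K$ with $K\ge1$. The expression in braces is negative for $t-s>CK^3w(t)$, and
\[
|\Phi_\theta x(t)-\Phi_\theta y(t)|\le CK^2w(t)\|x-y\|_*.
\]
The constant is uniform for $\theta$ bounded away from zero.

\textbf{(2)} We have $\Phi_\theta x(t)=x(t)-\theta t+Y(t)$ with $Y$ nondecreasing. On an interval $I$, the oscillations satisfy $\mathrm{osc}_I\,\Phi_\theta x\le2(\mathrm{osc}_I\,x+\theta|I|)$.
\end{lemma}

\begin{proof}
Since $w(s)\le w(t)+(t-s)^{2/3}$, we have $x(t)-x(s)\le2Kw(t)+K(t-s)^{2/3}$. This is less than $\theta(t-s)$ for $t-s>CK^3w(t)$. For the remaining $s$ we have $w(s)\le CK^2w(t)$, which proves (1). For (2), take $Y(t)=\sup_{s\le t}\{\theta s-x(s)\}$.
\end{proof}

\begin{lemma}\label{lem:kol}
Let $0<a\le1/2$ and $p\ge6/a$. If $x$ is a continuous process with $\|x(t)-x(s)\|_p\le K|t-s|^a$ for all $s,t\in\mathbb R$, then $\big\|[x]_{a/2}\big\|_p\le C_{a,p}K$.
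\end{lemma}

\begin{proof}
By Properties~\ref{prop}(4), the supremum over $t\in[i,i+1]$ of the braces in $[x]_{a/2}$ has $L^p$ norm at most $CK(1+|i|)^{1/2}$. Apply the weights and sum the $p$th powers over $i\in\mathbb Z$. The sum converges because $p>10$.
\end{proof}

\section{The network model}\label{sec:3}

A \emph{network} has $J$ single-server FIFO stations with unlimited waiting space. Customers enter according to a Poisson process. Each has a \emph{route}, which is a subset of $\{1,\dots,J\}$ visited in increasing order. The routes are i.i.d.\ with an arbitrary distribution, and the service vectors are i.i.d.\ and satisfy \eqref{eq:S}. Arrival times, routes and service vectors are mutually independent. Customers who reach a station simultaneously are served in their order of entry into the network.

Let $\Lambda_j>0$ be the rate of customers who visit $j$, and let $\Lambda_{jl}$ be the rate of those who visit both $j$ and $l$. The matrix
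\[
G_{jl}=\Lambda_{jl}/\sqrt{\Lambda_j\Lambda_l}
\]
has unit diagonal. It is a Gram matrix of scaled indicator variables, so it is positive semidefinite.

The specification of a network also includes numbers $\theta_j>0$. Server $j$ works at speed
\[
\mu_j=\Lambda_j+h\,\theta_j\sqrt{\Lambda_j},
\]
so that a service at $j$ lasts $S_j/\mu_j$. Heavy traffic means $h\downarrow0$ with everything else fixed. For each $h>0$, Loynes' construction \cite{Lo}, applied to one station after another, gives the stationary regime on the whole time axis. Let $Q_j(t)$ be the number of customers at station $j$ in this regime.

\begin{definition}
Let $\rho_j=\Lambda_j/\mu_j$, and let $\bar Q_j=\rho_j+\rho_j^2(1+\sigma^2)/(2(1-\rho_j))$ be the mean number of customers in the corresponding $M/G/1$ queue. The \emph{heavy-traffic ratio} of the network is
\[
\R=\lim_{h\downarrow0}\ \sum_jEQ_j(0)\Big/\sum_j\bar Q_j .
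\]
\end{definition}

By Little's law, $\R$ is also the limiting ratio of mean sojourn times. For exponential marginals, the denominator is Kleinrock's formula. It is the exact value for the same network with independent service times \cite[Section 3.1]{Ke79}. In that case, any deviation of $\R$ from one is caused by the correlation alone.

\subsection{Heavy-traffic limit}

Let $X$ be a two-sided driftless Brownian motion in $\mathbb R^J$ with covariance matrix $\Gamma=\alpha G+\beta I$. Define $V=\Psi X$ recursively by
\begin{equation}\label{eq:V}
V_j=\Phi_{\theta_j}\Big(X_j-\sum_{l<j}G_{jl}V_l\Big).
\end{equation}
By repeated use of Lemma~\ref{lem:refl}, there are $C$ and $N\ge1$, depending on the network, such that
\begin{equation}\label{eq:lip}
|\Psi x(t)-\Psi y(t)|\le C(1+\|x\|_*+\|y\|_*)^N\,w(t)\,\|x-y\|_*.
\end{equation}
The map $\Psi$ sends $0$ to $0$, ignores additive constants and commutes with time shifts. Hence $V$ is stationary and has finite moments.

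Limits of the form \eqref{eq:V} go back to \cite{Pe,Ma}. We include a proof because we need convergence of stationary means under dependence.

\begin{theorem}\label{the:1}
For every network, $h\,EQ_j(0)\to\sqrt{\Lambda_j}\,EV_j(0)$ as $h\downarrow0$. Consequently
\begin{equation}\label{eq:R}
\R=\sum_j\sqrt{\Lambda_j}\,EV_j(0)\Big/\sum_j\sqrt{\Lambda_j}\,\frac{\alpha+\beta}{2\theta_j}.
\end{equation}
\end{theorem}

\begin{proof}
A \emph{mark} is a nonnegative function $f$ of the route and the service vector, with finite moments. Let $N^f$ be the compound Poisson process that adds up $f$ over external arrivals. Let $\lambda(f)$ be its mean rate, and put $\hat N^f(t)=N^f(t)-\lambda(f)t$. Let $Q_j^f(t)$ be the sum of $f$ over the customers at $j$, and let $U_j(t)$ be the unfinished service requirement at $j$. Write $1_j$ for the indicator that the route contains $j$, and put $f_j=S_j1_j$.

For a stationary process $F$ depending on $h$, write $F=O_*(h^a)$ if $\|\sup_{[0,1]}|F|\|_p=O(h^{a'})$ for all $p$ and all $a'<a$. Define also
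\[
F^\sharp(t)=\sup_s|F(t)-F(s)|/(1+h|t-s|)^2 .
\]
Suppose that $F=O_*(h^a)$. A union bound over unit intervals, with $p$ large, shows that $F^\sharp=O_*(h^a)$, and that $\|F(\cdot/h^2)\|_*$ is $O(h^{a'})$ in every $L^p$ for $a'<a$.

By the inequalities of Doob and Rosenthal,
\begin{equation}\label{eq:ros}
\Big\|\sup_{|t|\le T}|\hat N^f(t)-\hat N^f(0)|\Big\|_p\le C_{p,f}\sqrt T,\qquad T\ge1.
\end{equation}
In particular, $(\hat N^f)^\sharp=O_*(h^{-1/2})$. We prove by induction on $j$ that, for all marks $f$,
\begin{equation}\label{eq:ssc}
U_j^\sharp=O_*(h^{-1/2}),\qquad Q_j^f-\frac{\lambda(f1_j)}{\Lambda_j}\,U_j=O_*(h^{-1/2}).
\end{equation}
Assume that this holds for all stations before $j$.

\textbf{Step 1: Workload.} If $f=f1_j$, then the cumulative $f$-input to station $j$ is, up to a constant, $\lambda(f)t+I^f(t)$, where
\[
I^f=\hat N^f-\sum_{l<j}Q_l^f .
\]
By the induction hypothesis, $(I^f)^\sharp=O_*(h^{-1/2})$. Loynes' formula reads $U_j=\Phi_{\mu_j-\Lambda_j}I^{f_j}$. The first part of \eqref{eq:ssc} therefore follows from Lemma~\ref{lem:refl}(2).

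Put $V_j^h(t)=hU_j(t/h^2)/\sqrt{\Lambda_j}$ and $X_j^h(t)=h\hat N^{f_j}(t/h^2)/\sqrt{\Lambda_j}$. Since $\lambda(f_j1_l)=\Lambda_{jl}$, the induction hypothesis gives
\begin{equation}\label{eq:Vh}
V_j^h=\Phi_{\theta_j}\Big(X_j^h+e_j^h-\sum_{l<j}G_{jl}V_l^h\Big),\qquad \|e_j^h\|_*\to0\text{ in every }L^p.
\end{equation}
By \eqref{eq:ros} on dyadic intervals, the moments of $\|X^h\|_*$ are bounded in $h$. Hence, by \eqref{eq:lip}, $V_j^h(t)\le K_hw(t)$ for a variable $K_h$ whose moments are bounded in $h$.

\textbf{Step 2: Composition of the queue.} Let $\tau=\tau(t)$ be the time at which the customer in service at time $t$ reached station $j$, with $\tau=t$ if the station is empty. Under FIFO, $\mu_j(t-\tau)\le U_j(\tau)$. With Step 1, this gives
\[
\mu_j(t-\tau)\le2\sup_{s\le t}\{U_j(s)-\mu_j(t-s)/2\}=O_*(h^{-1}).
\]
We may assume that $f=f1_j$. Under FIFO, $Q_j^f(t)$ lies between the $f$-inputs over $(\tau,t]$ and over $[\tau,t]$. Both inputs differ from $\lambda(f)(t-\tau)$ by at most
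\[
(I^f)^\sharp(t)\,(1+h(t-\tau))^2=O_*(h^{-1/2}).
\]
The workload $U_j(t)$ lies between the same two inputs for $f=f_j$, so $U_j(t)=\Lambda_j(t-\tau)+O_*(h^{-1/2})$. This completes the induction.

\textbf{Step 3: Limit.} By \eqref{eq:Vh}, $V^h=\Psi(X^h+e^h)$. The covariance matrix of $X^h$ has entries $G_{jl}E[S_jS_l]=\Gamma_{jl}$. By Donsker's theorem, $X^h$ converges in distribution to $X$ on each interval $[-T,T]$. Freezing these paths outside $[-T,T]$ changes them in $\|\cdot\|_*$ by $O(T^{-1/6})$ in every $L^p$, uniformly in $h$. Therefore \eqref{eq:lip} and the moment bounds give $EV^h(0)\to EV(0)$. It remains to take $f=1$ in \eqref{eq:ssc} and to note that $h\bar Q_j\to\sqrt{\Lambda_j}(\alpha+\beta)/(2\theta_j)$.
\end{proof}

\begin{corollary}\label{cor:1}
Every network satisfies $\R\ge\beta/(\alpha+\beta)$. If $\alpha=\beta$, then every network satisfies $\R=1$.
\end{corollary}

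\begin{proof}
Write $X=\sqrt\alpha X'+\sqrt\beta X''$, where $X'$ and $X''$ are independent with covariance matrices $G$ and $I$. Then $X_j''$ is independent of $(X_j',V_1,\dots,V_{j-1})$, and the latter processes have centred increments. Jensen's inequality, conditionally on $X_j''$, gives
\[
EV_j(0)\ge E\Phi_{\theta_j}(\sqrt\beta X_j'')(0)=\beta/(2\theta_j).
\]

For independent exponential service times, $\Gamma=G+I$ and $EQ_j(0)=\bar Q_j$. Theorem~\ref{the:1} then gives $EV_j(0)=1/\theta_j$. Replacing $X(t)$ by $vX(t/v)$ replaces $V(t)$ by $vV(t/v)$. Hence, for every $v\ge0$,
\begin{equation}\label{eq:pf}
EV_j(0)=v/\theta_j\quad\text{when }X\text{ has covariance matrix }v(G+I).
\end{equation}
Now take $v=\alpha=\beta$.
\end{proof}

\section{Impact of dependence under Markovian routing}\label{sec:4}

Routing is \emph{Markovian} if, whatever its earlier path, a customer leaving station $l$ goes to $j>l$ with probability $p_{lj}$ and exits with probability $p_{l0}$. It has \emph{unique paths} if the graph $\{(l,j):p_{lj}>0\}$ contains at most one directed path between any two stations. Tandem lines, trees and butterfly networks have unique paths.

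\begin{theorem}\label{the:2}
Under Markovian routing,
\[
\frac{2\min\{\alpha,\beta\}}{\alpha+\beta}\le\R\le\frac{2\max\{\alpha,\beta\}}{\alpha+\beta}.
\]
If paths are also unique, then $\R$ is nonincreasing in $r$ for fixed $\sigma^2$. In particular, for $\sigma^2=1$ we have $1-r\le\R\le1+r$, and $\R\le1$ when paths are unique.
\end{theorem}

\begin{proof}
\textbf{Step 1: Convexity.} Put $\pi_{jl}=\Lambda_{jl}/\Lambda_j$ for $l\le j$ and $\pi_{jl}=0$ for $l>j$. Put also $p^*_{ji}=\Lambda_ip_{ij}/\Lambda_j$. The Markov property gives
\[
\pi_{jl}=\sum_{i<j}p^*_{ji}\pi_{il}\quad(l<j),\qquad \sum_j\Lambda_jp_{j0}\pi_{jl}=\Lambda_l.
\]
Let $Z_j=\sum_l\pi_{jl}V_l/\sqrt{\Lambda_l}$ and $\zeta_j(t)=(X_j(t)-\theta_jt)/\sqrt{\Lambda_j}$. By \eqref{eq:V} and these identities,
\begin{equation}\label{eq:Z}
Z_j(t)=\sup_{s\le t}\Big\{\zeta_j(t)-\zeta_j(s)+\sum_{i<j}p^*_{ji}Z_i(s)\Big\},\qquad
\sum_j\sqrt{\Lambda_j}V_j=\sum_j\Lambda_jp_{j0}Z_j .
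\end{equation}
By induction, each $Z_j(t)$ is a convex function of the path $X$. Adding an independent Brownian motion to $X$ therefore cannot decrease the numerator of \eqref{eq:R}. In the positive semidefinite order,
\[
\min\{\alpha,\beta\}(G+I)\preceq\Gamma\preceq\max\{\alpha,\beta\}(G+I).
\]
The two bounds now follow from \eqref{eq:pf}.

\textbf{Step 2: Unique paths.} The stations from which $j$ can be reached form a tree rooted at $j$. Iterating \eqref{eq:Z} over this tree gives
\[
Z_j(0)=\sup\sum_l\pi_{jl}\{\zeta_l(t_l)-\zeta_l(s_l)\}.
\]
The supremum is over systems of intervals $I_l=(s_l,t_l]$ such that $t_j=0$ and $t_l=s_{l'}$, where $l'$ is the successor of $l$ in the tree. For two such systems, put $u_l=1_{I_l}-1_{I'_l}$. The difference of the two sums has variance
\[
\sum_{i,l}\frac{\pi_{ji}\pi_{jl}}{\sqrt{\Lambda_i\Lambda_l}}\,\Gamma_{il}\int u_iu_l\,dt .
\]
The diagonal terms do not depend on $r$. If $i<l$ and $G_{il}>0$, then $l$ lies on the path from $i$ to $j$. In that case $I_i\cap I_l=I'_i\cap I'_l=\emptyset$, so $u_iu_l\le0$. Since $\Gamma_{il}=(1+r\sigma^2)G_{il}$, the variance is nonincreasing in $r$. By Properties~\ref{prop}(1), so is $EZ_j(0)$, and hence so is $\R$. Finally, $\R=1$ when $\sigma^2=1$ and $r=0$.
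\end{proof}

\section{Impact of dependence under arbitrary routes}\label{sec:5}

\begin{theorem}\label{the:3}
Fix $\sigma^2\ge0$ and $r\in[0,1]$.
\begin{description}
\item[(1)] If $(1-2r)\sigma^2=1$, then $\R=1$ for every network.
\item[(2)] If $(1-2r)\sigma^2\ne1$, then there are $H<\infty$ and $\delta>0$, depending only on $\sigma^2$ and $r$, with the following property. For every sufficiently large $J$, some network with at most $J$ stations, and at most $H$ stations on each route, has $\R\ge J^\delta$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor:2}
Let the service vectors have the Marshall--Olkin distribution of Remark~\ref{rem:MO}, with any $r\in(0,1]$. For every $K$, there is a network with routes of length at most $H(r)$ whose mean sojourn time, for all small $h$, exceeds $K$ times that of the same network with independent exponential service times.
\end{corollary}

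Part (1) of the theorem is contained in Corollary~\ref{cor:1}, and Corollary~\ref{cor:2} is the case $\sigma^2=1$ of part (2). In the rest of this section we assume $\alpha\ne\beta$ and prove part (2). By Theorem~\ref{the:1}, it is enough to work with the Brownian model \eqref{eq:V}.

\subsection{A block of two stations}

From now on, $\Psi$ denotes the map \eqref{eq:V} for two stations with $G_{21}=1/2$, $\theta_1=\theta$ and $\theta_2=1$. Explicitly,
\begin{align*}
\Psi_1x(t)&=\sup_{s\ge0}\{x_1(t)-x_1(t-s)-\theta s\},\\
\Psi_2x(t)+\tfrac12\Psi_1x(t)&=\sup_{0\le s_1\le s_2}\big\{x_2(t)-x_2(t-s_1)-s_1\\
&\hspace{2.4cm}+\tfrac12[x_1(t-s_1)-x_1(t-s_2)-\theta(s_2-s_1)]\big\}.
\end{align*}
Let $B$ be a Brownian motion with the positive definite covariance matrix
\[
\Gamma^\circ=\begin{pmatrix}\alpha+\beta&\alpha/2\\ \alpha/2&\alpha+\beta\end{pmatrix}.
\]
For a deterministic continuous path $u$ with $\|u\|_*<\infty$, put $F(u)=E\,\Psi(B+u)(0)$.

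Take $x=B$ and $t=0$ above. By Lemma~\ref{lem:refl}(1), the two suprema are attained at points $\tau$ and $(\tau_1,\tau_2)$ that are bounded by a polynomial in $\|B\|_*$. By Properties~\ref{prop}(2), these points are almost surely unique. Define the \emph{linear response} $L$ by
\begin{align*}
(Lu)_1(t)&=E[u_1(t)-u_1(t-\tau)],\\
(Lu)_2(t)&=E[u_2(t)-u_2(t-\tau_1)]+\tfrac12E[u_1(t-\tau_1)-u_1(t-\tau_2)]-\tfrac12(Lu)_1(t).
\end{align*}
Thus $L$ is convolution with a $2\times2$ matrix of finite signed measures, which have total mass zero and finite moments. Its Fourier symbol satisfies
\begin{equation}\label{eq:sym}
\hat L(\omega)=\mathrm i\omega A+O(\omega^2),\qquad
A=\begin{pmatrix}E\tau&0\\ \tfrac12E(\tau_2-\tau_1-\tau)&E\tau_1\end{pmatrix}.
\end{equation}

Suppose that a continuous function on a compact set has a unique maximizer. Then the derivative of its maximum, in the direction of another continuous function, is the value of the latter at the maximizer. We apply this to the two suprema. The maximizers obey the same polynomial bound under small changes of $x$ and $\theta$, so dominated convergence gives
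\begin{equation}\label{eq:der}
\frac{d}{ds}F(su)\Big|_{s=0}=Lu(0),\qquad \frac{d}{d\theta}E\,\Psi_2B(0)=-A_{21}.
\end{equation}

The next lemma is the only place where $\alpha\ne\beta$ is used.

\begin{lemma}\label{lem:A}
There is $\theta>0$ for which $A_{11}>0$, $A_{22}>0$ and $A_{21}\ne0$.
\end{lemma}

\begin{proof}
Write $V=\Psi B$ and $\varphi(\theta)=EV_2(0)$. We compute the limits of $\varphi$ at both ends of $(0,\infty)$.

For $\theta\ge1$, Brownian scaling and a union bound give $E\sup_{[0,1]}V_1^p\le C_p\theta^{2-p}$. Hence $\|V_1\|_*\to0$ in every $L^p$ as $\theta\to\infty$. By Lemma~\ref{lem:refl},
\[
\varphi(\infty)=E\Phi_1B_2(0)=(\alpha+\beta)/2.
\]

Next write $V_1(t)=B_1(t)-\theta t+Y(t)$ as in Lemma~\ref{lem:refl}(2). By stationarity, $E[Y(0)-Y(-T)]=\theta T$. The input to the second station is
\[
B'(t)+\theta t/2-Y(t)/2,
\]
where $B'=B_2-B_1/2$ is a Brownian motion with variance $(3\alpha+5\beta)/4>0$. For $\theta<2$ and $T>0$,
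\[
\sup_{-T\le s\le0}\{B'(0)-B'(s)+s\}-\tfrac12[Y(0)-Y(-T)]\le V_2(0)\le\Phi_{1-\theta/2}B'(0).
\]
Take expectations, and let $\theta\to0$ and then $T\to\infty$. This gives $\varphi(0+)=(3\alpha+5\beta)/8$.

The two limits differ by $(\beta-\alpha)/8\ne0$. By \eqref{eq:der}, $A_{21}\ne0$ for some $\theta$.

If $A_{ii}=0$, then $V_i$ vanishes identically. The input to station $i$ then has locally bounded variation, by Lemma~\ref{lem:refl}(2). This is impossible, because $B_1$ and $B'$ are nondegenerate.
\end{proof}

We fix such a $\theta$ and put $\gamma=1/75$. The linear response is accurate even for rough perturbations.

\begin{lemma}\label{lem:rem}
For every continuous path $u$,
\[
|F(u)-F(0)-Lu(0)|\le C\big([u]_{1/4}^{1+\gamma}+[u]_{1/4}^{N+1}\big).
\]
\end{lemma}

\begin{proof}
Let $s=[u]_{1/4}>0$. For $s>1$ the bound follows from \eqref{eq:lip}, so let $s\le1$. Put $T=\lceil s^{-1/5}\rceil$. Let $v$ interpolate $u$ linearly on the grid of mesh $1/T$ in $[-T,T]$, and let $v$ be continuous and constant on each side of this interval. Then
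\[
\|u-v\|_*\le Cs\,(T^{-1/4}+T^{3/5-2/3})\le Cs^{1+\gamma},\qquad \int|v'|^2dt\le Cs^2T^4\le Cs^{6/5}.
\]
By \eqref{eq:lip}, replacing $u$ by $v$ changes $F(u)$ and $Lu(0)$ by at most $Cs^{1+\gamma}$.

The Gaussian variable $\chi=\int v'^{\top}(\Gamma^\circ)^{-1}dB$ has variance $\varsigma\le Cs^{6/5}$. By the Cameron--Martin formula,
\[
F(v)=E\big[\Psi B(0)\,e^{\chi-\varsigma/2}\big].
\]
Differentiating the same formula along multiples of $v$ and using \eqref{eq:der}, we get $Lv(0)=E[\Psi B(0)\chi]$. Since $E(e^{\chi-\varsigma/2}-1-\chi)^2=e^\varsigma-1-\varsigma\le C\varsigma^2$, the Cauchy--Schwarz inequality gives $|F(v)-F(0)-Lv(0)|\le Cs^{6/5}$.
\end{proof}

Choose $b_1,b_2\in(0,1/2]$ with $b_1^2A_{11}=b_2^2A_{22}$, and put $b=\mathrm{diag}(b_1,b_2)$. This choice makes the contributions of successive blocks add in phase.

\begin{lemma}\label{lem:gain}
There are $D\ge1$ and an interval $\Omega\subset(0,1]$ of positive length such that, for all large $n$, the $(2,1)$ entry $g_n(\omega)$ of
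\[
\big(I-(D/n)\,b\hat L(\omega)b\big)^n
\]
satisfies $|g_n(\omega)|\ge2$ for all $\omega\in\Omega$.
\end{lemma}

\begin{proof}
The matrix $bAb$ is lower triangular with equal real diagonal entries. Hence, for $v>0$, the $(2,1)$ entry of $\exp(-\mathrm iv\,bAb)$ has modulus $vb_1b_2|A_{21}|$. Let $v_0$ be the value of $v$ for which this modulus is $4$.

By \eqref{eq:sym}, $\exp(-Db\hat L(v/D)b)\to\exp(-\mathrm iv\,bAb)$ as $D\to\infty$, uniformly for $v\in[v_0,2v_0]$. Fix $D\ge\max\{1,2v_0\}$ so large that the $(2,1)$ entry of the former matrix has modulus at least $3$ on this interval. Take $\Omega=[v_0/D,2v_0/D]$. The matrix in the statement converges to $\exp(-Db\hat L(\omega)b)$ uniformly on $\Omega$ as $n\to\infty$.
\end{proof}

\subsection{Construction of the network}

The network depends on positive integers $n,k,m,q$, where $n$ is large. Put $\eps=\sqrt{D/n}$. There are \emph{main classes} $0,1,\dots,k+q$ of customers. Classes $0,\dots,k$ have arrival rate $1$, and class $k+\ell$ has arrival rate $4^\ell$. To each station $j$ we attach a vector $\ba_j\in\mathbb R^{k+q+1}$, expressed in the basis $\be_0,\dots,\be_{k+q}$. Stations are numbered in the order in which they are described.

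\paragraph{Amplifying stages $\nu=1,\dots,k$.} Stage $\nu$ consists of $n$ blocks of two consecutive stations, all with $\Lambda_j=\eps^2$.
\begin{itemize}
\item The first station of a block has $\theta_j=\theta$ and $\ba_j=\eps b_1\be_{\nu-1}$. A customer of class $\nu-1$ visits it with probability $\eps^2b_1$.
\item The second station has $\theta_j=1$ and $\ba_j=\eps b_2\be_\nu$. A customer of class $\nu$ visits it with probability $\eps^2b_2$.
\item Additional customers, arriving at rate $\eps^2/2$, visit these two stations and no others.
\end{itemize}

\paragraph{Transfer stages $\ell=1,\dots,q$.} Stage $\ell$ consists of $m$ stations with $\Lambda_j=4^\ell$ and $\theta_j=1$. Put $\phi_i=i\pi/(2m)$. The $i$th station has
\[
\ba_j=\tfrac12(\sin\phi_i\,\be_{k+\ell-1}+\cos\phi_i\,\be_{k+\ell}).
\]
It is visited with probability $\sin\phi_i$ by class $k+\ell-1$, and with probability $\frac12\cos\phi_i$ by class $k+\ell$.

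\medskip
At every station, the traffic described so far has rate at most $\Lambda_j$. The remainder is supplied by customers who visit that station only.

\paragraph{Routes of bounded length.} We make the visits of a main customer pairwise independent. Visits to transfer stations are chosen independently. The $n$ first stations of an amplifying stage form a \emph{group}, and so do its $n$ second stations. The choices in different groups are independent of each other and of the visits to transfer stations.

Consider a group with visit probability $p$. Let $M'$ be supported on the floor and the ceiling of $1+(n-1)p$, with mean $1+(n-1)p$. Among integer variables with this mean, $M'$ minimizes the expectation of every convex function. Comparison with $1+\mathrm{Bin}(n-1,p)$ therefore gives $E[1/M']\le1/(np)$. Hence we may define a variable $M$ by
\[
P(M=i)=np\,P(M'=i)/i,\qquad i\ge1,
\]
with the remaining mass at zero. The customer visits a uniformly chosen subset of the group of size $M$. Since $EM=np$ and $EM(M-1)=n(n-1)p^2$, these visits have probability $p$ and are pairwise independent.

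Moreover, $M\le np+2\le D/2+2$. A class uses at most two groups and at most two transfer stages. Thus every route has at most
\begin{equation}\label{eq:H}
H=D+2m+4
\end{equation}
stations. Customers with empty routes are discarded.

\paragraph{The Brownian model of this network.} Pairwise independence gives $G_{jl}=\ba_j\cdot\ba_l$ for $j\ne l$, except when $j$ and $l$ form a block. In that case $G_{jl}=1/2$ and $\ba_j\cdot\ba_l=0$. We may therefore write
\begin{equation}\label{eq:dec}
X_j=\ba_j\cdot x^{(0)}+\tilde B_j ,
\end{equation}
where $x^{(0)}$ is a Brownian motion with covariance matrix $\alpha I$, and $\tilde B$ is an independent Brownian motion with block-diagonal covariance matrix. The diagonal blocks of this matrix are $\Gamma^\circ-\alpha\eps^2b^2$ for the amplifying blocks, and the scalar $3\alpha/4+\beta$ for the transfer stations. Define
\[
x^{(j)}=x^{(0)}-\sum_{l\le j}\ba_lV_l .
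\]
This process describes the fluctuations of the main classes after station $j$. The argument of $\Phi_{\theta_j}$ in \eqref{eq:V} is $\ba_j\cdot x^{(j-1)}+\tilde B_j$, with the additional term $-V_{j-1}/2$ at the second station of a block.

Below we write $\Delta x=x(1)-x(0)$. Unless stated otherwise, constants do not depend on $n,k,m,q$.

\subsection{Amplification of fluctuations}

\begin{proposition}\label{pro:amp}
There is $\kappa>0$ such that, for $k=\lfloor\kappa\log_2n\rfloor$ and all large $n$,
\[
E\big|\Delta x^{(2kn)}_k\big|\ge c\,2^k .
\]
\end{proposition}

\begin{proof}
Number the blocks $i=1,\dots,kn$ and put $y^i=x^{(2i)}$. For a block in stage $\nu$, let $P_i$ be the matrix with columns $b_1\be_{\nu-1}$ and $b_2\be_\nu$. The noise $\tilde B$ of block $i$ can be written as $O_\eps B^i$, where the $B^i$ are independent copies of $B$ and
\[
O_\eps=(\Gamma^\circ-\alpha\eps^2b^2)^{1/2}(\Gamma^\circ)^{-1/2}=I+O(\eps^2).
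\]
Then
\[
y^i=y^{i-1}-\eps P_i\Psi\big(O_\eps B^i+\eps P_i^\top y^{i-1}\big).
\]
We compare $y^i$ with the solution of the linear recursion
\[
z^i=z^{i-1}-\eps P_i\big(\Psi B^i+Lu^i\big),\qquad u^i=\eps P_i^\top z^{i-1},\qquad z^0=y^0 .
\]
Steps 1 and 2 hold for every $k\ge1$. Their constants may depend on the order of the moments, and only finitely many orders are used.

\textbf{Step 1: The linear recursion.} We have
\[
z^i=T_{0,i}\,y^0-\eps\sum_{l\le i}T_{l,i}P_l\Psi B^l,
\]
where $T_{l,i}$ is the ordered product of the operators $I-\eps^2P_{l'}LP_{l'}^\top$ over $l<l'\le i$. Each $T_{l,i}$ is convolution with a matrix measure that has finite moments. Its total variation, in operator norm, is at most $(1+C\eps^2)^{kn}\le e^{Ck}$.

The increments of the $\Psi B^l$ over $[s,t]$ are independent and centred. Their $L^p$ norms are at most $C|t-s|^{1/2}$, by Lemma~\ref{lem:refl}(2) when $|t-s|\le1$ and by stationarity otherwise. Since $\eps^2kn=Dk$, Properties~\ref{prop}(3) and Lemma~\ref{lem:kol} give
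\begin{equation}\label{eq:z}
\|z^i(t)-z^i(s)\|_p\le e^{Ck}|t-s|^{1/2},\qquad \big\|[z^i]_{1/4}\big\|_p\le e^{Ck}.
\end{equation}

Stage $\nu$ acts only on the coordinates $\nu-1$ and $\nu$, and its symbol there is the matrix of Lemma~\ref{lem:gain}. The $(k,0)$ entry of the symbol of $T_{0,kn}$ is therefore $g_n(\omega)^k$. The contribution of $y_0^0$ to $\Delta z_k^{kn}$ is thus Gaussian, with variance
\[
\frac{\alpha}{2\pi}\int|g_n(\omega)|^{2k}\,\frac{|e^{\mathrm i\omega}-1|^2}{\omega^2}\,d\omega\ge c\,4^k .
\]
It is independent of all other contributions. Hence $\Delta z_k^{kn}$ has a density bounded by $C2^{-k}$, and there is $c_0>0$ such that
\begin{equation}\label{eq:big}
P\big(|\Delta z_k^{kn}|\ge c_02^k\big)\ge3/4 .
\end{equation}

\textbf{Step 2: The accumulated linearization error.} Define the stationary processes
\[
\eta^i=\eps P_i\big\{\Psi(B^i+u^i)-\Psi B^i-Lu^i\big\},\qquad \bar\eta^{\,i}=\sum_{l\le i}\eta^l .
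\]
By \eqref{eq:lip} and \eqref{eq:z}, $\|\eta^i(0)\|_p\le\eps^2e^{Ck}$. The conditional mean of $\eta^i(0)$, given $y^0,B^1,\dots,B^{i-1}$, is
\[
\eps P_i\{F(u^i)-F(0)-Lu^i(0)\}.
\]
By Lemma~\ref{lem:rem}, its $L^p$ norm is at most $\eps^{2+\gamma}e^{Ck}$. We sum the conditional means by the triangle inequality, and the martingale differences by Properties~\ref{prop}(3). For every $t$, this gives
\[
\|\bar\eta^{\,i}(t)\|_p\le\big(kn\,\eps^{2+\gamma}+\sqrt{kn}\,\eps^2\big)e^{Ck}\le\eps^\gamma e^{Ck}.
\]

For $|t-s|\le1$, Lemma~\ref{lem:refl}(2) and \eqref{eq:z} give $\|\eta^i(t)-\eta^i(s)\|_p\le\eps e^{Ck}|t-s|^{1/4}$. Summing over the blocks, we obtain
\[
\|\bar\eta^{\,i}(t)-\bar\eta^{\,i}(s)\|_p\le\eps^{-1}e^{Ck}|t-s|^{1/4}.
\]
The geometric mean of the last two displayed bounds, with weights $1-\gamma/4$ and $\gamma/4$, yields
\[
\|\bar\eta^{\,i}(t)-\bar\eta^{\,i}(s)\|_p\le\eps^{\gamma/2}e^{Ck}|t-s|^{\gamma/16}.
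\]
For $|t-s|>1$, the same inequality follows from the first bound alone.

Now apply Lemma~\ref{lem:kol} with $p=96/\gamma$. Taking a maximum over $i$ costs a factor $(kn)^{1/p}\le\eps^{-\gamma/48}e^{Ck}$. Together with \eqref{eq:z}, this shows that
\begin{equation}\label{eq:max}
E\max_i\|\bar\eta^{\,i}\|_*\le\eps^{\gamma/4}e^{Ck},\qquad E\max_i\|z^i\|_*\le\eps^{-1/2}e^{Ck}.
\end{equation}

\textbf{Step 3: Comparison.} The difference $d^i=y^i-z^i$ satisfies
\[
d^i=-\bar\eta^{\,i}-\eps\sum_{l\le i}P_l\big\{\Psi\big(O_\eps B^l+u^l+\eps P_l^\top d^{l-1}\big)-\Psi(B^l+u^l)\big\}.
\]
Put $K_l=(1+\|B^l\|_*)^{N+1}$. Let $\mathcal E$ be the event on which
\[
\max_i\|\bar\eta^{\,i}\|_*\le\eps^{\gamma/8},\qquad\max_i\|z^i\|_*\le\eps^{-1},\qquad \eps^2\sum_{l\le kn}K_l\le8Dk\,EK_1 .
\]
By \eqref{eq:max} and Markov's inequality, $P(\mathcal E)\ge7/8-\eps^{\gamma/8}e^{Ck}$.

On $\mathcal E$, as long as $\|d^l\|_*\le1$ for all $l<i$, the bound \eqref{eq:lip} gives
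\[
\|d^i\|_*\le\eps^{\gamma/8}+C\eps^2\sum_{l\le i}K_l\big(\eps+\|d^{l-1}\|_*\big).
\]
The discrete Gronwall inequality then gives $\|d^i\|_*\le(\eps^{\gamma/8}+\eps)e^{Ck}$.

Choose $\kappa$ so small that, for large $n$, the factors $e^{Ck}$ in this step are at most $\eps^{-\gamma/16}$. For large $n$, we then have $P(\mathcal E)\ge3/4$, and by induction $\|d^i\|_*\le1$ on $\mathcal E$ for all $i$. In particular, $|\Delta d^{kn}|\le2$ on $\mathcal E$. By \eqref{eq:big}, $|\Delta y_k^{kn}|\ge c_02^k-2$ with probability at least $1/2$. The proposition follows.
\end{proof}

\subsection{Transfer to the classes of high rate}

The fluctuations of class $k$ are now large, but they are still small compared with the total content of the amplifying stages. The transfer stages pass them, with little loss, to classes whose rates dominate the network.

\begin{lemma}\label{lem:rot}
Let $\mathbf n_i=(\sin\phi_i,\cos\phi_i)^\top$. The $(2,1)$ entry of
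\[
(I-\tfrac14\mathbf n_m\mathbf n_m^\top)\cdots(I-\tfrac14\mathbf n_1\mathbf n_1^\top)
\]
has modulus at least $1-9/m$.
\end{lemma}

\begin{proof}
Put $\phi=\pi/(2m)$ and $\mathbf t_i=(\cos\phi_i,-\sin\phi_i)^\top$. Let $\mathbf v_0=\mathbf t_0=(1,0)^\top$ and $\mathbf v_i=(I-\frac14\mathbf n_i\mathbf n_i^\top)\mathbf v_{i-1}$. Then $|\mathbf v_i|\le1$ and
\[
|\mathbf n_i\cdot\mathbf v_i|=\tfrac34|\mathbf n_i\cdot\mathbf v_{i-1}|\le\tfrac34\big(|\mathbf n_{i-1}\cdot\mathbf v_{i-1}|+\phi\big).
\]
By induction, $|\mathbf n_i\cdot\mathbf v_i|\le3\phi$. Since $\mathbf t_i=\cos\phi\,\mathbf t_{i-1}-\sin\phi\,\mathbf n_{i-1}$,
\[
\mathbf t_i\cdot\mathbf v_i=\mathbf t_i\cdot\mathbf v_{i-1}\ge\mathbf t_{i-1}\cdot\mathbf v_{i-1}-\tfrac72\phi^2 .
\]
Hence $\mathbf t_m\cdot\mathbf v_m\ge1-\frac72m\phi^2\ge1-9/m$. Finally, $\mathbf t_m=(0,-1)^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:3}(2)]
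Take $\kappa$ and $k$ from Proposition~\ref{pro:amp}. Put $q=\lceil\log_2n\rceil$, and fix $m$ such that $1-9/m\ge2^{-\kappa/2}$. Then $m$, and hence the bound $H$ in \eqref{eq:H}, depends only on $\sigma^2$ and $r$. Constants may now depend on $m$. The number of stations is $J_n=2kn+mq$.

\textbf{Step 1: A linear identity.} At a transfer station, Lemma~\ref{lem:refl}(2) gives
\[
\Delta V_j=\ba_j\cdot\Delta x^{(j-1)}+\Delta\tilde B_j-1+\Delta Y_j,\qquad\Delta Y_j\ge0 .
\]
All the $V_l$ are stationary and integrable, so taking expectations yields $E\Delta Y_j=1$. Substituting into $x^{(j)}=x^{(j-1)}-\ba_jV_j$, we obtain
\[
\Delta x^{(j)}=(I-\ba_j\ba_j^\top)\Delta x^{(j-1)}-\ba_j\big(\Delta\tilde B_j-1+\Delta Y_j\big).
\]
The last term has expected norm at most $C$, and the matrices $I-\ba_j\ba_j^\top$ are contractions. If $\Pi$ is their ordered product over the transfer stations, then
\begin{equation}\label{eq:lin}
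E\big|\Delta x^{(J_n)}-\Pi\,\Delta x^{(2kn)}\big|\le Cq .
\end{equation}

\textbf{Step 2: The last stage.} Transfer stage $\ell$ acts only on the coordinates $k+\ell-1$ and $k+\ell$. By Lemma~\ref{lem:rot},
\[
|\Pi_{k+q,k}|\ge(1-9/m)^q\ge c\,n^{-\kappa/2}.
\]
Also $\Pi_{k+q,\nu}=0$ for $\nu<k$. For $\nu>k$ we have $x^{(2kn)}_\nu=x^{(0)}_\nu$. These coordinates therefore contribute, to the last coordinate of $\Pi\Delta x^{(2kn)}$, a Gaussian variable with variance at most $\alpha$. By Proposition~\ref{pro:amp} and \eqref{eq:lin},
\[
E\big|\Delta x_{k+q}^{(J_n)}\big|\ge c\,n^{\kappa/2}-Cq .
\]

Let $\mathcal L$ be the set of stations in the last transfer stage. Only these stations change coordinate $k+q$, and each does so by a multiple of $V_j$ with coefficient at most $1/2$ in modulus. Since $V_j\ge0$, we have $E|\Delta V_j|\le2EV_j(0)$. Hence
\[
E\big|\Delta x_{k+q}^{(J_n)}\big|\le\sqrt\alpha+\sum_{j\in\mathcal L}EV_j(0).
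\]
It follows that $\sum_{j\in\mathcal L}EV_j(0)\ge c\,n^{\kappa/2}$ for large $n$.

\textbf{Step 3: The ratio.} Since $\sqrt{\Lambda_j}=2^q$ on $\mathcal L$, the numerator of \eqref{eq:R} is at least $c\,2^qn^{\kappa/2}$. The denominator is at most
\[
C\Big(kn\eps+m\sum_{\ell\le q}2^\ell\Big)\le C\,2^q,
\]
because $kn\eps=k\sqrt{Dn}\le n\le2^q$ for large $n$. Thus $\R\ge c\,n^{\kappa/2}$.

Given a large $J$, take $n=\lfloor\sqrt J\rfloor$. Then $J_n\le J$ and $\R\ge J^{\kappa/5}$.
\end{proof}

\begin{remark}[Bivariate dependence suffices]
Theorem~\ref{the:1} holds, with the same proof, for unequal correlation coefficients $r_{jl}$, with $\Gamma_{jl}=(1+r_{jl}\sigma^2)G_{jl}$ for $j\ne l$. In the network above, let $r_{jl}=r$ within each block and $r_{jl}=0$ otherwise. Then \eqref{eq:dec} holds with $x^{(0)}$ having covariance matrix $I$, and with noise covariances $\Gamma^\circ-\eps^2b^2$ and $\alpha+\beta-1/4$. The rest of the proof is unchanged. Thus Corollary~\ref{cor:2} remains true when the only dependence is a bivariate Marshall--Olkin distribution on disjoint pairs of stations.
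\end{remark}

\section{Concluding remarks}\label{sec:6}

For feedforward FIFO networks satisfying \eqref{eq:S}, we have determined when the station-by-station approximation of the mean delay is uniformly reliable in heavy traffic. It is exact on the curve $(1-2r)\sigma^2=1$. Off this curve, it can underestimate the delay by an unbounded factor. For exponential marginals, the curve contains only $r=0$. The benefit of positive correlation observed by Mitchell \textit{et al.} \cite{MPB} extends, in heavy traffic, to all Markovian networks with unique paths, but not to arbitrary routes.

The exponent $\delta$ produced by the proof is very small, and the true growth rate of the worst ratio is not known. We have not decided whether $\R$ is unbounded when all stations have the same limiting speed. It is also open whether $\R\le1$ for all Markovian routing with exponential marginals. Finally, the dependence studied here is attached to customers. We expect a similar result when pairs of servers receive common shocks as in \cite{TZ}, but we have not proved it.

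\end{document}
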